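# The Order of the Zero Temperature Transition in the Random $K$-SAT Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Monasson and Zecchina described the SAT/UNSAT transition by the weight $f$ of the peaks at $x=\pm1$ in the zero temperature distribution $P(x)$ of the magnetizations. Their replica symmetric calculation predicts that $f$ grows continuously for $K=2$ and jumps for $K\ge3$. We prove this for every $K$, with no assumption on replica symmetry. For $K\ge3$, $f$ vanishes at all clause densities $\alpha$ below the threshold and stays bounded away from zero as the threshold is approached from above. Just above the 3-SAT threshold, $0.67<f<0.95$. For $K=2$ and $\alpha>1$, $4(\alpha-1)/(3\alpha^2)\le f\le2(\alpha-1)$. In the mixed $(2+p)$-SAT model, $f$ rises continuously from zero if and only if $p\le2/5$. These statements hold for every subsequential limit of $P(x)$, whether the temperature is sent to zero before or after the thermodynamic limit. We do not prove that the limit is unique. The peaks count variables whose magnetization tends to $\pm1$, a larger set than the strict backbone.

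## I. INTRODUCTION

A random Boolean formula with $N$ variables and $\alpha N$ clauses of length $K$ becomes unsatisfiable when $\alpha$ crosses a threshold $\alpha_c(K)$. To treat this as a phase transition one needs an order parameter. Monasson and Zecchina [1] proposed the distribution $P(x)$ of the magnetizations, that is, of the values of the variables averaged over the optimal assignments. In their replica symmetric (RS) theory, the threshold is the point where $P(x)$ acquires Dirac peaks at $x=\pm1$. The weight $f$ of these peaks starts from zero for $K=2$ and from a positive value for $K\ge3$. A mixture of 2-clauses and 3-clauses passes from one behaviour to the other at a tricritical point. This distinction was later proposed as an explanation of typical computational hardness [2].

The location of the threshold is now known for every $K$ [3–7], and so is a variational formula for the ground state energy [6]. These results do not determine $f$. The energy per variable is insensitive to the addition of a few clauses, whereas a single clause may move the bulk of the optimal assignments to a distant region of the hypercube. For the same reason, the cavity argument of Section IX of [1] does not apply once replica symmetry is broken.

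We establish the predicted order of the transition by means of two observations.

First, a clause in which all variables but one occur nowhere else can always be satisfied. It changes no ground state energy and acts on its remaining variable as a purely entropic field. Random formulas contain extensively many such clauses, so adding a few more cannot be detected. This forces the support of the joint law of distant variables to be a product set, however strongly they are correlated.

Second, the cavity step can then be computed whenever the new variable receives no contradictory demands. We cannot compute what happens in the other case. Stationarity nevertheless shows that this case leads into each value of $f$ exactly as often as it leads out of it. The RS equation for $f$ is thereby replaced by exact inequalities, which suffice to decide the order of the transition.

Section **II** defines the model, recalls the known results and states the theorems. Section **III** constructs the zero temperature state. The self-consistency inequalities and a stability condition are derived in Sections **IV** and **V**. Sections **VI** to **VIII** treat $K=2$, $K\ge3$ and the mixed model. Section **IX** lists what remains open.

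## II. THE MODEL, KNOWN RESULTS AND STATEMENT OF THE THEOREMS

Fix a finite set of clause lengths $k\ge2$. The formula $\Phi=\Phi(N,M)$ has $M_k$ independent clauses of length $k$, where $M_k/N\to\alpha_k>0$. Each clause is the OR of $k$ independent uniform literals. In $K$-SAT there is one length and one density $\alpha$. In $(2+p)$-SAT, $\alpha_2=(1-p)\alpha$ and $\alpha_3=p\alpha$, with $0<p<1$.

In [1] the variables of a clause are distinct. This amounts to conditioning on an event whose probability is bounded away from zero, so the theorems below hold for that model too. We write w.h.p. for "with probability tending to one".

Let $H(\sigma)$ be the number of clauses violated by $\sigma\in\{\pm1\}^N$, and put $e_{GS}=\liminf_N N^{-1}\mathbb E\min H$. Let $\mu_\beta\propto e^{-\beta H}$ be the Gibbs measure, and let $\mu_\infty$ be the uniform measure on the minimizers of $H$. If $x_i$ is the mean of $\sigma_i$, the magnetization distribution is

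$$P_{N,\beta}=\frac1{2N}\sum_{i=1}^N(\delta_{x_i}+\delta_{-x_i}).$$

A **zero temperature limit** is a random probability measure $P$ on $[-1,1]$ obtained as a limit in law of $P_{N,\beta}$, along subsequences, in either of two ways:

- $\beta=\infty$, and $N\to\infty$;
- $N\to\infty$ at fixed $\beta$, and then $\beta\to\infty$.

Such limits exist by compactness. The order parameter is $f=P(\{-1,1\})$.

The rigorous results closest to ours are the following.

- For $K=2$, $\alpha_c=1$ [3]. For $K\ge3$ the threshold exists, by [4] for large $K$ and by Carenini [5] in general. We use Theorem 1.1 of [6]: below $\alpha_c(K)$ the formula is satisfiable w.h.p., and above it $e_{GS}>0$. Achlioptas and Vorobyev [7] determined the threshold. In particular $\alpha_c(3)=4.26678\ldots$
- The marginals of uniform solutions are understood for $K=2$ and $\alpha<1$ [8], and for large $K$ below condensation [9]. Both regimes are replica symmetric.
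- The *spine*, a substitute order parameter defined through satisfiable subformulas, is continuous for $K=2$ [10] and discontinuous for $K\ge3$ [11]. It gives no lower bound on $f$.
- For large $K$, individual clusters of solutions have frozen variables already below $\alpha_c$ [12]. Theorem 3 shows that these produce no peak in $P(x)$.
- The threshold of $(2+p)$-SAT is $1/(1-p)$ for $p\le2/5$ [13]. Replica calculations placed the change of order at $p\simeq0.413$ [1], then in $[2/5,\,0.416]$ [14], and then at $2/5$ [15].

Define

$$\gamma(t)=\sum_k k\alpha_k\,(t/2)^{k-1},\qquad \psi(t)=1-e^{-\gamma(t)}. \tag{1}$$

In this notation the RS solution with integer fields, equations (33) and (34) of [1], reads $f=1-e^{-\gamma(f)}I_0(\gamma(f))$. Our first theorem is its exact counterpart.

**Theorem 1.** *For any mixture of lengths $k\ge2$ and any zero temperature limit, almost surely*

$$2\big(e^{-\gamma(f)/2}-e^{-\gamma(f)}\big)\le f\le\psi(f), \tag{2}$$

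$$\sum_k\alpha_k(f/2)^k\ge e_{GS}, \tag{3}$$

$$\psi'(f)\le1. \tag{4}$$

The conclusions of the next three theorems also hold almost surely, for every zero temperature limit.

**Theorem 2.** *Let $K=2$. Then $f=0$ for $\alpha\le1$, and for $\alpha>1$*

$$\frac{4(\alpha-1)}{3\alpha^2}\le f\le2(\alpha-1).$$

**Theorem 3.** *Let $K\ge3$.*

*(i) If $\alpha<\alpha_c(K)$, then $f=0$.*

*(ii) If $\alpha>\alpha_c(K)$, then $f_-\le f\le f_+$, where $f_-$ is the larger positive root of $\psi'(t)=1$ and $f_+$ is the largest root of $\psi(t)=t$. Moreover*

$$f\ge\left(\frac{2^{K-1}}{K\alpha}\right)^{1/(K-2)}. \tag{5}$$

*For $K=3$ and $\alpha>\alpha_c(3)$ close enough to $\alpha_c(3)$, we have $0.67<f<0.95$.*

**Theorem 4.** *Consider $(2+p)$-SAT.*

*(i) Let $p\le2/5$. Then $f=0$ if $\alpha_2\le1$, and $0<f^2\le\frac92(\alpha_2-1)$ if $\alpha_2>1$.*

*(ii) Let $p>2/5$. For every $A<\infty$ there is $c>0$ such that, for all $\alpha\le A$, either $f=0$ or $f\ge c$. The first alternative holds if $\alpha\le1$. The second holds if $\alpha_2>1$, and also whenever $e_{GS}>0$.*

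For finite 3-SAT formulas, Theorem 3 has the following meaning. Just above the threshold, for every $\varepsilon>0$, w.h.p. at least $0.67N$ variables each keep one value in a proportion at least $1-\varepsilon$ of the optimal assignments. At any density below the threshold, the fraction of such variables tends to zero when $N\to\infty$ and then $\varepsilon\to0$.

## III. THE ZERO TEMPERATURE STATE

By a diagonal argument, any zero temperature limit is attained along a single sequence $N\to\infty$ with $\beta=\beta_N\to\infty$ or $\beta=\infty$. We fix such a sequence until the end of Section V and pass to subsequences freely.

### A. Modifications that cannot be detected

An isomorphism of formulas may rename variables, exchange a variable with its negation, and reorder clauses or the literals in a clause. Write $\Phi'\approx\Phi$ if the two random formulas can be coupled so that w.h.p. they are isomorphic after the deletion of a bounded number of isolated variables and isolated clauses. Such components do not affect the Gibbs measure of the rest.

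Fix one of the lengths $k$. A *star* of size $d$ consists of $d$ clauses of length $k$ that share one literal, its centre. Their other positions carry $d(k-1)$ distinct variables that occur nowhere else.

**Lemma 1.** *If $N'-N$ and all $M_k'-M_k$ are bounded, then $\Phi(N',M')\approx\Phi(N,M)$. If a fixed number of stars of fixed size are attached to $\Phi$ at independent uniform literals, the result is $\approx\Phi$.*

*Proof.* Let $\Gamma$ be an isolated variable, an isolated clause, or a star with a uniform centre. Adding $\Gamma$ to $\Phi(N,M)$ gives a larger formula $\Phi(N',M')$, conditioned on its last variables and clauses forming $\Gamma$. The law of $\Phi(N',M')$ is invariant under isomorphisms. On isomorphism classes, the conditioned law therefore has density $X/\mathbb EX$, where $X$ counts the copies of $\Gamma$.

Since $\Gamma$ is a tree, the usual moment computation gives $\mathbb EX=\Theta(N)$ and $\operatorname{Var}X=o(N^2)$. Thus $X/\mathbb EX\to1$ in $L^1$, and the total variation distance tends to zero. Iterating proves both claims. ∎

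Summing over the private variables of a star multiplies the weight of an assignment by $\omega_\beta^d$ when the centre is false, relative to when it is true, where

$$\omega_\beta=1-(1-e^{-\beta})\,2^{1-k}. \tag{6}$$

This holds at $\beta=\infty$ too, because a star can always be satisfied. Note that $0<\omega_\infty<1$.

### B. The limiting state

Let $\ell_1,\ell_2,\ldots$ be independent uniform literals. Let $T_j$ be the component of $\Phi$ rooted at $\ell_j$, with its literals numbered breadth first and ties broken at random. Let $\nu$ be the joint Gibbs law of the truth values of all these numbered literals, with unused numbers given the value $0$. It is a measure on $\{0,1\}^{\mathbb N\times\mathbb N}$. We write $\xi_j$ for the truth value of $\ell_j$.

The *state* $S_N=((T_j)_j,\nu)$ is tight, for the local topology on each $T_j$ and the weak topology on $\nu$. We may assume that it converges in law to a state $S$, for which we keep the same notation. In the limit the $T_j$ are Poisson Galton–Watson trees. This is the spin distribution formalism of [18], with the neighbourhoods retained.

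Mark each variable and each clause of $T_j$ by its marginal under $\nu$, and forget the numbering. We call the result a *marked tree*. Its *skeleton* keeps only the supports of these marginals. In the skeleton each literal is *frozen true*, *frozen false* or *free*, and each clause carries the list of its possible truth patterns. Skeletons are always formed after the limit has been taken.

We use three facts.

1. At finite $N$ the marked components are i.i.d. given $\Phi$. In the limit, the marked trees are therefore i.i.d. given their empirical law $\Lambda$, and the skeletons are i.i.d. given their empirical law $Q$. The root magnetization has law $P$ under $\Lambda$. Under $Q$, the root is frozen true, frozen false or free with probabilities $f/2$, $f/2$ and $1-f$.

2. As a local limit of uniformly rooted finite networks, $\Lambda$ is almost surely unimodular [19]. That is, if $\ell$ denotes the root, then for every Borel $g\ge0$,
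$$\mathbb E_\Lambda\sum_{\ell'}g(T,\ell,\ell')=\mathbb E_\Lambda\sum_{\ell'}g(T,\ell',\ell). \tag{7}$$

3. If $\Phi'\approx\Phi$, the state of $\Phi'$ has the same limit law as that of $\Phi$.

Let $w\ge0$ be a function of $\xi_1,\ldots,\xi_n$. On the open set $\{\nu(w)>0\}$, define $S^w$ by reweighting $\nu$ with $w/\nu(w)$ and then discarding the first $n$ trees. The map $S\mapsto S^w$ is continuous there.

### C. The support is a product

**Lemma 2.** *Almost surely the following holds. Let $j_1,\ldots,j_n,j$ be distinct, let $\tau_1,\ldots,\tau_n\in\{0,1\}$, and let $A$ be an event depending on finitely many variables of $T_j$. If each of the events $\{\xi_{j_1}=\tau_1\},\ldots,\{\xi_{j_n}=\tau_n\},A$ has positive $\nu$-probability, then so does their intersection.*

*Proof.* There are countably many cases. By symmetry take the indices to be $1,\ldots,n+1$ and all $\tau_i=1$. We use induction on $n$, the case $n=0$ being trivial.

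Attach stars of size $d$ at $\ell_1,\ldots,\ell_n$. By (6), the state of the new formula, read from $\ell_{n+1},\ell_{n+2},\ldots$, converges to $S^{w_d}$, where

$$w_d=\prod_{i\le n}\omega_\infty^{\,d(1-\xi_i)}.$$

By Lemma 1, $S^{w_d}$ has the law of $S$.

As $d\to\infty$, the reweighted measure converges to the measure $\nu^*$ obtained by conditioning $\nu$ on $\xi_1+\cdots+\xi_n$ taking its largest possible value. The corresponding state still has the law of $S$. Hence $\nu^*(A)$ and $\nu(A)$ have the same law. Since $\nu(A)=0$ implies $\nu^*(A)=0$, these two events agree almost surely.

Under the hypotheses of the lemma, induction gives $\nu(\xi_1=\cdots=\xi_n=1)>0$, so $\nu^*$ is $\nu$ conditioned on this event. The conclusion is the inequality $\nu^*(A)>0$ just obtained. ∎

In particular,

$$\nu(w)>0\ \Longrightarrow\ \text{the remaining trees keep their skeletons in }S^w,\text{ so }Q\text{ and }f\text{ are unchanged.} \tag{8}$$

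The invariance used here is a form of the stochastic stability of Aizenman and Contucci [17], with the perturbation supplied by the formula itself. Lemma 2 rules out a state made of finitely many valleys, at least two, whose frozen variables disagree extensively. Krzakala and Martin [16] argued heuristically that entropy fluctuations have this effect in spin glasses with discrete energies.

## IV. SELF-CONSISTENCY INEQUALITIES FOR ALL $K$

We now add a clause or a variable to $\Phi$. The first few literals $\ell_j$ serve as attachment points, which we call *ports*. The state $S^+$ of the new formula is read from the remaining $\ell_j$. We take a joint limit of the old and new quantities.

In both cases $S^+$ has the law of $S$. Suppose that its order parameter $f^+$ equals $f$ on an event $E$. Subtracting the contribution of $E$ from $\mathbb E\chi(f^+)=\mathbb E\chi(f)$ gives

$$\mathbb E[\chi(f^+);E^c]=\mathbb E[\chi(f);E^c] \tag{9}$$

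for every bounded Borel $\chi\ge0$. This identity is all that we need to know about $E^c$.

### A. Adding a clause

Add the clause $\ell_1\vee\cdots\vee\ell_k$. The result is $\approx\Phi$ by Lemma 1. Let $y_k$ be the Gibbs probability, in the new formula, that this clause is violated. Let $w$ be the indicator that it is satisfied.

On $E=\{\nu(w)>0\}$ we have $S^+=S^w$ and $y_k=0$. Indeed, at finite $\beta$ the measure is reweighted by $w+e^{-\beta}(1-w)$, which tends to $w$. At $\beta=\infty$, as soon as some old minimizer satisfies the clause, the new minimizers are exactly the old ones that do.

By (8), $f^+=f$ on $E$. The event $E^c$ says that all ports are frozen false, so (9) yields

$$\mathbb E[y_k\,\chi(f^+)]\le\mathbb E[(f/2)^k\chi(f)]. \tag{10}$$

Let $g\ge0$ be a bounded continuous function of the state. Let $\langle H_k\rangle$ be the Gibbs mean of the number of violated $k$-clauses in $\Phi$. Exchangeability of the clauses and Lemma 1 give, at finite $N$,

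$$M_k\,\mathbb E[y_k\,g(S_N^+)]=\mathbb E[\langle H_k\rangle\,g(S_N)]+o(N).$$

By the bounded differences inequality, $\sum_k\langle H_k\rangle\ge\min H\ge(e_{GS}-o(1))N$ w.h.p. Therefore

$$\sum_k\alpha_k\,\mathbb E[y_k\,g(S^+)]\ge e_{GS}\,\mathbb Eg(S),$$

where in the $k$-th term $S^+$ refers to the addition of a $k$-clause. This is an inequality between finite measures, so it extends to Borel $g\ge0$. Taking $g=\chi(f)$ and using (10) proves (3).

### B. Adding a variable

Add a variable $v$. For each length $k$ and each sign, give it an independent Poisson$(k\alpha_k/2)$ number of clauses, each with $k-1$ ports of its own.

To identify the law of the result, consider the last variable of $\Phi(N+1,M)$. W.h.p. it occurs at most once in each clause, and its numbers of clauses converge to these Poisson variables. Given that it lies in $D_k$ clauses of length $k$, the rest of the formula is $\Phi(N,M-D)$ and the ports are independent and uniform. Lemma 1 applies to both $\Phi(N,M-D)$ and $\Phi(N+1,M)$. Thus $S^+$ has the law of $S$, and $v$ behaves as one more uniform root. In particular,

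$$\text{given }Q^+,\text{ the skeleton rooted at }v\text{ has law }Q^+. \tag{11}$$

Let $w_\pm$ be the indicator that all new clauses are satisfied when $v=\pm1$, and put $B_\pm=\{\nu(w_\pm)>0\}$. Call a new clause a *warning* if all its ports are frozen false. By Lemma 2, $B_+$ occurs exactly when no warning contains $\bar v$, and $B_-$ exactly when no warning contains $v$.

Given $Q$, the numbers of warnings of the two signs are independent Poisson variables of mean $\gamma(f)/2$. So $B_+$ and $B_-$ are conditionally independent, each of probability $u=e^{-\gamma(f)/2}$.

On $E=B_+\cup B_-$, the same reasoning as for a clause shows that the new measure gives weight proportional to $w_\pm\,d\nu$ to $v=\pm1$. Hence $S^+=S^{w_++w_-}$ and $f^+=f$. On this event, $v$ is frozen if and only if exactly one of $B_+,B_-$ occurs. By (11),

$$\mathbb E[f\chi(f)]=\mathbb E[\chi(f^+);v\text{ frozen}]=\mathbb E[2u(1-u)\chi(f)]+\mathbb E[\chi(f^+);v\text{ frozen},E^c].$$

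By (9), the last term lies between $0$ and $\mathbb E[(1-u)^2\chi(f)]$. As $\chi$ is arbitrary,

$$2u(1-u)\le f\le1-u^2$$

almost surely. This is (2).

## V. THE STABILITY CONDITION

To prove (4), we show that the free variables contain a 2-SAT tree of density $\psi'(f)$, and that this tree cannot be supercritical.

### A. An inequality between skeleton laws

Define a measure $\mathcal TQ$ on skeletons as follows. Take a root variable with Poisson clauses as in Section IV B, and attach independent skeletons of law $Q$ at the ports. Discard the outcome if there is a warning. Otherwise mark the root as free, and mark each of its clauses with all satisfying patterns compatible with the marks of its variables. The total mass of $\mathcal TQ$ is $e^{-\gamma(f)}$. We claim that

$$Q\ge\mathcal TQ\quad\text{almost surely.} \tag{12}$$

Let us check that on $B_+\cap B_-$ the skeleton rooted at $v$ is the one produced by this rule. No null event becomes possible, and no new clause is violated.

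Let $A$ be an event of positive probability, depending on finitely many variables in the tree of one port. Set $v$ so as to satisfy the clause containing that port. Each other new clause has a port that is not frozen false. By Lemma 2, these ports can all be true while $A$ occurs. So the marks inside the port trees are unchanged. In the same way, Lemma 2 realizes any satisfying pattern of a new clause that is compatible with the marks of its variables.

Since $Q^+=Q$ on $B_+\cap B_-$, (11) now gives

$$\mathbb E[\chi(Q)\,Q(\mathcal A)]\ge\mathbb E[\chi(Q)\,\mathcal TQ(\mathcal A)]$$

for all Borel sets $\mathcal A$ and all $\chi\ge0$. This proves (12).

### B. A potential

Fix a realization of $Q$ for which (12) holds and $\bar\Lambda=\mathbb E[\Lambda\mid Q]$ is unimodular. Under $\bar\Lambda$ the skeleton has law $Q$. Write $\nu(\ell)$ for the probability that the literal $\ell$ is true. Let $\varphi\in[0,1]$ be a Borel version of the conditional expectation of $\nu(\text{root})$, under $\bar\Lambda$, given the rooted skeleton. We write $\varphi(\ell)$ for its value when the skeleton is rooted at $\ell$.

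Write $\ell\Rightarrow\ell'$ if some clause contains $\bar\ell$ and $\ell'$, its other literals are frozen false, and its possible patterns are exactly the three that satisfy $\bar\ell\vee\ell'$. This relation depends only on the skeleton, and it implies $\nu(\ell)<\nu(\ell')$. We claim that, for $Q$-almost every skeleton with root $\ell$,

$$\ell\Rightarrow\ell'\quad\text{implies}\quad\varphi(\ell)<\varphi(\ell'). \tag{13}$$

Let $g(\ell,\ell')$ be the indicator that $\ell\Rightarrow\ell'$ and $\varphi(\ell')\le\varphi(\ell)$. It is a function of the skeleton. In $\mathbb E_{\bar\Lambda}\sum_{\ell'}g\,\nu(\ell)$ we may therefore replace $\nu(\ell)$ by $\varphi(\ell)$. Applying (7), making this replacement at the root and applying (7) again, we may likewise replace $\nu(\ell')$ by $\varphi(\ell')$. All sums have finite mean, so

$$\mathbb E_{\bar\Lambda}\sum_{\ell'}g\,[\nu(\ell')-\nu(\ell)]=\mathbb E_{\bar\Lambda}\sum_{\ell'}g\,[\varphi(\ell')-\varphi(\ell)]\le0.$$

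Every term on the left with $g=1$ is positive. Hence $g=0$ almost surely, which is (13).

### C. The 2-SAT tree

Put $\lambda=\psi'(f)=\gamma'(f)e^{-\gamma(f)}$, and consider the probability measure $\mathcal G=e^{\gamma(f)}\mathcal TQ$. Under $\mathcal G$, the root carries the Poisson process of clauses that are not warnings.

Call such a clause a *link* if one port is free and all the others are frozen false. Let $Q_{\rm free}$ be the restriction of $Q$ to skeletons with a free root. For each sign, the skeletons at the free ports of the links form a Poisson process of intensity

$$\sum_k\frac{k\alpha_k}2\,(k-1)(f/2)^{k-2}\,Q_{\rm free}=\gamma'(f)\,Q_{\rm free}.$$

By (12), $Q_{\rm free}=\mathcal TQ+R$ with $R\ge0$. Split the Poisson process accordingly, and call the links of the first part *regular*. For each sign there are Poisson$(\lambda)$ regular links, and each leads to an independent skeleton of law $\mathcal G$.

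Iterating this decomposition builds a skeleton of law $\mathcal G$ from a tree $\mathbb G$ of regular links. The variables of $\mathbb G$ carry i.i.d. sign-symmetric decorations, consisting of their other clauses and the attached skeletons. The links carry i.i.d. decorations, consisting of their length and their frozen ports with the attached skeletons.

The tree $\mathbb G$ is the local limit of random 2-SAT at density $\lambda$. With its decorations it therefore satisfies (7). Each of its implications is a relation $\ell\Rightarrow\ell'$ in the skeleton, and (13) applies because $\mathcal G\ll Q$. For the rest of the proof, $\Rightarrow$ refers only to the implications of $\mathbb G$.

Suppose that $\lambda>1$. The number $Y_n(\ell)$ of literals reached from the root $\ell$ by $n$ implications is a Poisson$(\lambda)$ branching process. The martingale $\lambda^{-n}Y_n(\ell)$ is bounded in $L^2$, so it converges to a limit $W(\ell)$ of mean one. By unimodularity, $W$ is almost surely defined at every literal, and

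$$\lambda W(\ell)=\sum_{\ell':\,\ell\Rightarrow\ell'}W(\ell').$$

At the root, $W(\ell)$ and $W(\bar\ell)$ are independent.

Send the flow $\Theta(\ell,\ell')=W(\bar\ell)W(\ell')$ along each implication $\ell\Rightarrow\ell'$. The flow out of $\ell$ is $\lambda W(\bar\ell)W(\ell)$, which has mean $\lambda$ at the root. By contraposition, the flow into $\ell$ is the same. Applying (7) to $\Theta(\ell,\ell')\varphi(\ell')$ therefore gives

$$\mathbb E\sum_{\ell':\,\ell\Rightarrow\ell'}\Theta(\ell,\ell')\,[\varphi(\ell')-\varphi(\ell)]=0.$$

This contradicts (13). Hence $\lambda\le1$, and Theorem 1 is proved. ∎

## VI. THE $K=2$ CASE

Here $\gamma(f)=\alpha f$. The upper bound in (2) gives

$$f+\frac{f^2}2\le-\ln(1-f)\le\alpha f.$$

Thus $f=0$ for $\alpha\le1$, and $f\le2(\alpha-1)$ for $\alpha>1$.

For $\alpha>1$ we have $\psi'(0)=\alpha>1$, so (4) excludes $f=0$. Furthermore

$$2(e^{-\gamma/2}-e^{-\gamma})=2\int_{\gamma/2}^{\gamma}e^{-t}\,dt\ge\gamma-\tfrac34\gamma^2.$$

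The lower bound in (2) then yields $f\ge\alpha f-\frac34\alpha^2f^2$. Dividing by $f$ completes the proof of Theorem 2. ∎

The critical exponent of $f$ is therefore one, with an amplitude between $4/3$ and $2$. The RS solutions of [1] with integer and half-integer fields have amplitudes $4/3$ and $(8+2\sqrt2)/7\simeq1.55$.

## VII. THE $K\ge3$ CASE

### A. Above the threshold

For $\alpha>\alpha_c$ we have $e_{GS}>0$, so $f>0$ by (3). The inequalities $f\le\psi(f)\le\gamma(f)$ then give (5) and $f\le f_+$.

The function $\psi'$ is strictly log-concave on $(0,\infty)$ and vanishes at both ends. Since $\psi(f)\ge f$ and $\psi'(0)=0$, it exceeds one somewhere in $(0,f)$. So $\psi'=1$ has two positive roots and $f$ lies beyond the smaller one. By (4), $f\ge f_-$.

For $K=3$ and $\alpha=\alpha_c(3)$ we have $\gamma(t)=(3.20008\ldots)\,t^2$. One finds

$$\psi'(0.67)>1.01,\qquad\psi(0.95)<0.945,\qquad\psi'(0.95)<0.34.$$

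These inequalities persist for nearby $\alpha$, and they give $f_->0.67$ and $f_+<0.95$. This proves Theorem 3(ii). ∎

Since $\alpha_c(K)\le2^K\ln2$, the bound (5) also shows that the height of the jump tends to one as $K\to\infty$.

### B. Below the threshold

Theorem 3(i) follows, in both orders of limits, from the next statement.

**Proposition 5.** *Let $K\ge3$, $\alpha<\alpha_c(K)$ and $0<c<1$. There are $\varepsilon>0$ and $\beta_0<\infty$ such that, for each $\beta\in[\beta_0,\infty]$,*

$$\limsup_{N\to\infty}\ \frac1{2N}\,\mathbb E\,\#\{\ell:\mu_\beta(\ell\text{ true})\le\varepsilon\}\le c.$$

If many literals were almost surely false, the large stars of the formula would often pull on them in vain, and removing these stars would release much entropy. We show that their removal is worth no more than that of a few ordinary clauses.

Let $Z=\sum_\sigma e^{-\beta H(\sigma)}$, which counts solutions when $\beta=\infty$. Appendix A provides a constant $C=C(K,\alpha)$ such that, for all fixed $\beta\in(0,\infty]$ and $0<\delta\le\alpha/2$,

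$$\mathbb E\ln\big(1+Z(N,M-\lfloor\delta N\rfloor)\big)-\mathbb E\ln\big(1+Z(N,M)\big)\le C\delta N+o(N). \tag{14}$$

*Proof of Proposition 5.* Put

$$\eta=\min\Big(\frac c4,\frac1{2K}\Big),\qquad\theta=\frac c{48},\qquad b=2\theta^{-K}.$$

Let $d\ge8b/\alpha$ be a large integer, chosen at the end in terms of $K$, $\alpha$ and $c$ only. Set $\varepsilon=e^{-2d}/2$ and $\beta_0=d+\ln(K+1)$. Fix $\beta\ge\beta_0$ and define $L$ by $e^{-L}=\omega_\beta^d$. Then $2^{-K}d\le L\le d$. Suppose that the expectation in the proposition exceeds $2cN$ along a subsequence.

*Step 1: conditioning.* Let $U$ be the last $\lfloor\eta N\rfloor$ variables and $V$ the others. Call a clause *pendant* if its first literal is on $V$ and its other positions carry variables of $U$ that occur only once in $\Phi$. Reveal which positions carry literals on $U$, and which literals they carry. This determines the set of pendant clauses. All remaining positions are independent and uniform on the literals of $V$.

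The number of pendant clauses is at most $\eta N$, and after division by $N$ it converges in probability to a positive constant. Call a literal *heavy* if it is the first literal of exactly $d$ pendant clauses. List the heavy literals in random order as $h_1,\ldots,h_J$. By the law of large numbers for balls in bins, $J/N\to\rho$ in probability, with $0<\rho\le1/d$.

Put $\delta=2b\rho(1-\eta)^{-K}$, so that $\delta\le4b\rho\le\alpha/2$. The *reserve* consists of those among the last $\lfloor\delta N\rfloor$ clauses that lie entirely on $V$. Its size $m_0$ satisfies $m_0/N\to2b\rho$ in probability.

Now reveal also all clauses that are neither pendant nor in the reserve. For each literal on $V$, reveal its number of pendant clauses, but report zero when that number is $d$. Let $\mathcal H$ be all the revealed information. It determines $J$ and $m_0$. Given $\mathcal H$:

- the reserve clauses are independent and uniform on $V$;
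- independently, $(h_1,\ldots,h_J)$ is a uniform sequence of distinct literals with reported value zero.

In particular, given its predecessors, each $h_j$ is uniform on a set that omits at most $3\eta N$ of the $2N$ literals and contains at least half of the literals on $V$.

Sum over the private variables of the pendant clauses. Each heavy literal then contributes to $Z$ a factor $e^{-L}$ when it is false. Let $Z_{j,m}$ be the resulting sum, with this factor kept only for $h_1,\ldots,h_j$ and with only the first $m$ reserve clauses present. Thus $Z_{J,m_0}=Z$. Put

$$G(j,m)=\mathbb E[\ln(1+Z_{j,m})\mid\mathcal H].$$

This function is nonincreasing in both arguments and lies in $[0,N+1]$.

*Step 2: one heavy literal against one clause.* Fix $j<J$ and $m<m_0$. Let $Z^\ell$ be the part of $Z_{j,m}$ in which $\ell$ is true. Call a literal on $V$ *costly* if

$$\ln\frac{1+Z_{j,m}}{1+Z^\ell}>\theta L+\ln(K+1),$$

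and let $q$ be the proportion of costly literals among those on $V$.

We have $Z_{j+1,m}\ge\max(Z^{h_{j+1}},e^{-L}Z_{j,m})$, and $h_{j+1}$ is costly with conditional probability at most $2q$. Its factor therefore lowers $\ln(1+Z_{j,m})$ on average by at most

$$\theta L+\ln(K+1)+2Lq.$$

With probability $q^K$, all literals of the next reserve clause are costly. In that case, summing over these $K$ literals,

$$1+Z_{j,m+1}\le\sum_\ell(1+Z^\ell)+e^{-\beta}Z_{j,m}\le e^{-\theta L}(1+Z_{j,m}).$$

So the clause lowers $\ln(1+Z_{j,m})$ on average by at least $\theta Lq^K$.

Using $q\le\theta+\theta^{1-K}q^K$ and writing $a=3\theta L+\ln(K+1)$, we obtain

$$G(j,m)-G(j+1,m)\le a+b\,[G(j,m)-G(j,m+1)]. \tag{15}$$

This exchange of a short constraint for full clauses is in the spirit of Carenini's comparison [5,6].

*Step 3: an upper bound for all heavy literals.* Rewrite (15) as

$$G(j,m+1)\le\frac1b\,G(j+1,m)+\Big(1-\frac1b\Big)G(j,m)+\frac ab.$$

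Start at $(0,m_0)$. At each step lower $m$ by one, and raise $j$ by one with probability $1/b$ unless $j=J$. The mean of $G$ falls by at most $a/b$ per step. Since $m_0/b=(2\rho+o(1))N$ and $J=(\rho+o(1))N$ w.h.p., the walk ends at $(J,0)$ w.h.p. Hence

$$\mathbb EG(0,m_0)\le\mathbb EG(J,0)+2a\rho N+o(N).$$

Now $Z_{J,0}$ is at most the partition function of the first $M-\lfloor\delta N\rfloor$ clauses. By (14),

$$\mathbb E[G(0,m_0)-G(J,m_0)]\le(2a+4bC)\rho N+o(N). \tag{16}$$

*Step 4: a lower bound.* W.h.p. $\Phi$ is satisfiable and $J\ge1$. On this event $Z\ge1$, and Jensen's inequality gives

$$\ln\frac{1+Z_{0,m_0}}{1+Z}\ge\ln\frac{Z_{0,m_0}}{Z}-\ln2\ge L\sum_{i\le J}\mu_\beta(h_i\text{ false})-\ln2.$$

The left side is nonnegative in all cases.

Let $\mu'$ be the probability measure associated with $Z_{J-1,m_0}$. It does not involve $h_J$, and on $V$ it is within a factor $e^L$ of $\mu_\beta$. So the set of literals on $V$ with $\mu'(\ell\text{ true})\le e^L\varepsilon$ contains all those with $\mu_\beta(\ell\text{ true})\le\varepsilon$.

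By Step 1 and our assumption, $h_J$ falls in this set with probability at least $c-\frac32\eta-o(1)$, which exceeds $c/2$ for large $N$. When it does, $\mu_\beta(h_J\text{ true})\le e^{2L}\varepsilon\le1/2$. The order of the $h_i$ is uniform, so

$$\mathbb E[G(0,m_0)-G(J,m_0)]\ge\tfrac14cL\rho N-o(N). \tag{17}$$

Comparing (16) and (17), and recalling that $6\theta=c/8$, we get

$$\tfrac18cL\le2\ln(K+1)+4bC.$$

Since $L\ge2^{-K}d$, this is false for large $d$. Proposition 5 and Theorem 3 follow. ∎

## VIII. THE $(2+p)$-SAT CASE

Here $\gamma(t)=\alpha_2t+\frac34\alpha_3t^2$. If $\alpha_2>1$, then $\psi'(0)>1$ and (4) gives $f>0$. If $e_{GS}>0$, then (3) gives $f>0$. Whenever $f>0$, the upper bound in (2) implies

$$1+\frac f2+\frac{f^2}3\le\alpha_2+\frac34\alpha_3f. \tag{18}$$

This is impossible for $\alpha\le1$, since the right side is at most $\alpha$.

Let $p\le2/5$, so that $\alpha_3\le\frac23\alpha_2$. Then (18) gives

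$$\frac{f^2}3\le(\alpha_2-1)\Big(1+\frac f2\Big).$$

This excludes $f>0$ when $\alpha_2\le1$, and it gives $f^2\le\frac92(\alpha_2-1)$ otherwise. Part (i) of Theorem 4 follows.

Let $p>2/5$, and suppose that the gap in part (ii) fails. Then there is a sequence of densities in $(0,A]$, which we may take convergent, and numbers $t_n\downarrow0$ such that

$$0<t_n\le\psi_n(t_n),\qquad\psi_n'(t_n)\le1.$$

Here $\psi_n$ is the function (1) at the $n$-th density. In the limit, the first condition forces $\alpha_2\ge1$ and the second forces $\alpha_2\le1$. At the limiting density we thus have $\alpha_2=1$, and

$$\psi''(0)=\tfrac32\alpha_3-\alpha_2^2=\frac{5p-2}{2(1-p)}>0.$$

For large $n$, $\psi_n$ is then strictly convex on $[0,t_n]$. Hence $\psi_n(t_n)<t_n\psi_n'(t_n)\le t_n$, a contradiction. This proves Theorem 4. ∎

## IX. CONCLUSION AND PERSPECTIVES

The RS theory of [1] misplaces the threshold for $K\ge3$, but its description of the transition is correct. The peaks of $P(x)$ at $\pm1$ are absent below the true threshold and present above it. They appear continuously for $K=2$ and with a finite weight for every $K\ge3$. In the mixed model their onset changes order exactly at $p=2/5$, the value proposed in [15].

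Several questions remain. We have not shown that $f$ is nonrandom or independent of the subsequence. For $K\ge3$ it is natural to expect that its limit as $\alpha\downarrow\alpha_c$ is the frozen fraction given by survey propagation, and Theorem 3 only confines it to an interval.

The strict backbone consists of the variables that are constant over *all* optimal assignments of a finite formula. Our upper bounds apply to it, but our lower bounds do not.

Finally, for $p>2/5$, Theorem 4 shows that $f$ cannot leave zero continuously, but does not locate the jump. It also makes no assertion about the value of $p$ at which the threshold departs from the line $1/(1-p)$.

## APPENDIX A: REGULARITY OF THE ENTROPY

We prove (14). The argument is that of Abbe and Montanari [20], based on the interpolation method [21], except that we allow different densities in the two blocks. The variable $\alpha^{-1/(K-1)}$ used below also appears in [7].

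Let the number of clauses be Poisson$(\alpha N)$, and write $V_N(\alpha)=\min H$. Section 5 of [6] (proof of Proposition 5.1, with moment exponent $6/5$) shows that for $K\ge3$, $\alpha<\alpha'$ and all integers $0\le r\le N$,

$$\mathbb P(V_N(\alpha)>0)\le\mathbb P(V_N(\alpha')>r)+C_{K,\alpha,\alpha'}\,(r/N)^{1/6}.$$

Take $\alpha'<\alpha_c$. One clause changes $V_N$ by at most one, so the Poincaré inequality for Poisson processes gives $\operatorname{Var}V_N(\alpha')\le\alpha'N$. As $V_N(\alpha')=0$ w.h.p., its mean is $O(\sqrt N)$. Choosing $r=\lfloor N^{2/3}\rfloor$ and using Markov's inequality, we find

$$\mathbb P(V_N(\alpha)>0)=O(N^{-1/18})\qquad(\alpha<\alpha_c). \tag{A1}$$

Fix $\beta\in(0,\infty]$, and parametrize the density by $z=\alpha^{-1/(K-1)}$. Let $z_c$ correspond to $\alpha_c$, and put $A_N(z)=\mathbb E\ln(1+Z)$. Split the variables into blocks of sizes $N_i=\pi_iN$ for $i=1,2$. Take $z_1,z_2>z_c$ and $z=\pi_1z_1+\pi_2z_2$.

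For $t\in[0,1]$, consider the formula with Poisson$(tNz^{1-K})$ unrestricted clauses and Poisson$((1-t)N_iz_i^{1-K})$ clauses inside block $i$. Adding a clause changes $\ln(1+Z)$ by

$$\ln\big(1-\zeta\,\mu_\beta(\text{the clause is violated})\big),\qquad\zeta=(1-e^{-\beta})\frac Z{1+Z}<1.$$

Expand the logarithm. Given $n$ independent Gibbs samples, let $q_i$ be the proportion of the literals of block $i$ that are false in all of them, and let $q=\pi_1q_1+\pi_2q_2$. Then

$$\frac d{dt}\,\mathbb E\ln(1+Z)=N\,\mathbb E\sum_{n\ge1}\frac{\zeta^n}n\left\langle\pi_1\frac{q_1^K}{z_1^{K-1}}+\pi_2\frac{q_2^K}{z_2^{K-1}}-\frac{q^K}{z^{K-1}}\right\rangle\ge0,$$

because $(q,z)\mapsto q^K/z^{K-1}$ is jointly convex.

At $t=0$ the partition function factorizes as $Z_1Z_2$. If both blocks are satisfiable, then $Z_1,Z_2\ge1$, and so $1+Z_1Z_2\ge(1+Z_1)(1+Z_2)/2$. With (A1), for $N_1$ and $N_2$ of comparable size,

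$$A_N(z)\ge A_{N_1}(z_1)+A_{N_2}(z_2)-O(N^{17/18}). \tag{A2}$$

The theorem of de Bruijn and Erdős [22] states that $A_N/N$ has a limit if $A_{m+n}\ge A_m+A_n-\phi(m+n)$ whenever $n/2\le m\le2n$, with $\phi$ positive and increasing and $\sum_n\phi(n)/n^2<\infty$. Taking $z_1=z_2$ in (A2), we conclude that $A_N(z)/N$ converges to some $s_\beta(z)\in[0,\ln2]$.

Taking $N_1=N_2$ shows that $s_\beta$ is midpoint concave on $(z_c,\infty)$. Being bounded, it is concave. It is therefore Lipschitz on every compact subinterval, with a constant independent of $\beta$.

Finally, $\mathbb E\ln(1+Z)$ is monotone in the number of clauses and $s_\beta$ is continuous. The same limit thus holds for any deterministic sequence with $M/N\to\alpha<\alpha_c$. The Lipschitz bound on the densities $[\alpha/2,\alpha]$ is (14). ∎
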